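\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\var}{var}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\NP}{\widehat{\theta}_{\textup{NP-SIMEX}}}

\title{A short coupling proof for nonparametric simulation extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric simulation extrapolation corrects for measurement error by
adding resampled errors to the data and extrapolating the effect away.
Spicker, Wallace, and Yi showed that the estimator is consistent for
continuous functionals, and stated that it is asymptotically normal for
Fr\'echet differentiable ones. We give a short proof of both theorems. The
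resampled errors are generated from uniform variables, and rotating these
variables traps each simulated data set between two ordinary i.i.d.\ samples.
The same uniforms give an i.i.d.\ expansion of the estimator. Only classical
limit theorems for i.i.d.\ samples are used, and no densities are needed. The
expansion also supplies a variance term that the original argument omits.
\end{abstract}

\noindent\textbf{Keywords:} Asymptotic normality; Measurement error; Quantile
coupling; Simulation extrapolation.

\section{Introduction}

When a covariate is recorded with error, an analysis that ignores the error is
typically biased. Simulation extrapolation, or SIMEX, learns this bias by
adding further noise and watching the estimate change \citep{CS94}. Its
large-sample theory for normal errors is due to \citet{CKLS96}. Later versions
use Laplace noise \citep{KS14}, or random contrasts of each individual's
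replicates \citep{DS02}. The NP-SIMEX of \citet{SWY} draws the noise from a
pool of observed errors, so that no error distribution has to be specified.

Sharing one pool makes the simulated observations dependent. To handle this,
\citet{SWY} use six lemmas, including a convolution inequality and two
inductions on the number of added errors. They also call on two theorems of
\citet{Shorack79} for triangular arrays. We know of no other proof. Their
final central limit step treats the simulated observations as i.i.d., and in
doing so loses a term of the variance (Section~\ref{sec:theory}).

We replace this argument by a direct comparison with i.i.d.\ samples. The
first of our two lemmas is a pointwise sandwich, which takes the place of the
triangular arrays, the convolution inequality, and both inductions. The second
shows that resampling from the pool, in place of the true error distribution,
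changes an average by one further i.i.d.\ average. The limit theory we need is
the ordinary central limit theorem, together with Kolmogorov's bound
\begin{equation}\label{eq:K}
  \Vert \widehat F-F\Vert_\infty=O_p(n^{-1/2})
\end{equation}
for the empirical distribution function $\widehat F$ of $n$ i.i.d.\ draws from
an arbitrary $F$ \citep[see][]{DKW56}.

The individual devices have earlier sources. Quantile couplings are a standard
tool for the bootstrap \citep{BF81}. Shifting quantile levels to order two
variables outside a small event is known from work on extremal couplings and
approximate stochastic order \citep{Rusch82,ABCM17}. Counting overlapping
index sets goes back to \citet{Hoeffding48}, and approximating a kernel by
sums of products is familiar for symmetric statistics \citep{DM83}. The
separation of sampling noise from simulation noise appears for incomplete
U-statistics \citep{Janson84} and in stochastic simulation \citep{CH97}. The
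closest result of that kind is by \citet{CLL24}, who use V-processes and
strong approximation to obtain a Kolmogorov--Smirnov limit when all inputs are
resampled from independent data sets. Our contribution is to use the coupling
so that the NP-SIMEX needs none of this process theory.

\section{Background}

\subsection{Notation and Available Data}

We observe $X_i^*=X_i+U_i$ for $i=1,\dots,n$, with $U_i$ independent of $X_i$.
For integers $\lambda\ge -1$ put $F_\lambda=F_X*F_U^{*(\lambda+1)}$, so that
$X_i\sim F_{-1}$ and $X_i^*\sim F_0$. The error pool is
$\U=\{V_1,\dots,V_n\}$, where $V_i\sim F_U$. As in the theorems of
\citet{SWY}, its size equals the sample size. Write $\widehat F_0$ and
$\widehat F_U$ for the empirical distribution functions of the $X_i^*$ and the
$V_i$.

The pairs $(X_i^*,V_i)$, which we call the data, are i.i.d., and any
dependence within a pair is allowed. This covers external validation, where
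$V_i$ is independent of $X_i^*$, and internal validation, where $V_i=U_i$. It
also covers replicates with symmetric errors, where $X_i^*$ is a weighted mean
of the replicates and $V_i$ is the corresponding contrast.

The error-free estimator is a real functional $\T$ of the empirical
distribution function, and its target is $\theta=\T(F_X)$. The regularity
notions are those used by \citet{SWY}. The functional is \emph{bounded} if
$|\T(H)-\T(F_\lambda)|\le C\Vert H-F_\lambda\Vert_\infty$, which implies
continuity at $F_\lambda$. It is \emph{Fr\'echet differentiable} at
$F_\lambda$ if, for empirical distribution functions $H$,
\begin{equation}\label{eq:frechet}
  \T(H)-\T(F_\lambda)=\int\psi_\lambda\,dH+o(\Vert H-F_\lambda\Vert_\infty),
\end{equation}
where the influence function $\psi_\lambda$ is a real Borel function with mean
zero and finite variance under $F_\lambda$. It may be unbounded, so sample
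moments are included.\footnote{The definition by a bounded linear derivative
$L$ is a special case. Put $\psi_\lambda(x)=L(1_{[x,\infty)}-F_\lambda)$.
Signed sums of indicators of disjoint intervals have norm at most one, so
$\psi_\lambda$ has total variation at most $\Vert L\Vert$ and is bounded and
Borel. Linearity gives $L(H-F_\lambda)=\int\psi_\lambda\,dH$ for empirical
$H$. Applying this to i.i.d.\ samples from $F_\lambda$ shows, by \eqref{eq:K}
and the law of large numbers, that $\psi_\lambda$ has mean zero.}

\subsection{Nonparametric Simulation Extrapolation}

Fix a finite set $\Lambda$ of non-negative integers and a number $B$ of
repetitions. For $\lambda\in\Lambda$ and $b\le B$, the simulation step forms
\[
  \widetilde X_{bi}(\lambda)=X_i^*+\sum_{j=1}^{\lambda}U^*_{bij},
  \qquad i=1,\dots,n,
\]
with the $U^*_{bij}$ drawn from $\U$ with replacement. Let
$\widehat F_{b,\lambda}$ be the empirical distribution function of these $n$
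values, and let $\widehat t$ be the vector with entries
$\widehat t_\lambda=B^{-1}\sum_b\T(\widehat F_{b,\lambda})$. The extrapolation
step fits a parametric curve $\G(\lambda;\gamma)$. Writing
$\G_\Lambda(\gamma)$ for its vector of values on $\Lambda$, this step takes a
minimizer $\widehat\gamma$ of $|\widehat t-\G_\Lambda(\gamma)|$ and returns
$\NP=\G(-1;\widehat\gamma)$.

The extrapolant is assumed to have a known parametric form: for some
$\gamma_0$,
\begin{equation}\label{eq:form}
  \T(F_\lambda)=\G(\lambda;\gamma_0),\qquad \lambda\in\Lambda\cup\{-1\}.
\end{equation}
For the fitting step \citet{SWY} defer to \citet{CKLS96}, whose argument
presupposes a well-posed least squares problem. We spell out what this means,
for consistency and for normality respectively.
\begin{itemize}
\item[(E1)] If $\G_\Lambda(\gamma)\to\G_\Lambda(\gamma_0)$, then
  $\G(-1;\gamma)\to\G(-1;\gamma_0)$.
\item[(E2)] If $\G_\Lambda(\gamma)\to\G_\Lambda(\gamma_0)$, then
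  $\gamma\to\gamma_0$. Both $\G_\Lambda$ and $\G(-1;\cdot)$ are continuously
  differentiable around the interior point $\gamma_0$, and the Jacobian $D$ of
  $\G_\Lambda$ at $\gamma_0$ has full column rank.
\end{itemize}
Both hold for polynomials of degree less than $|\Lambda|$. They also hold for
$a+b/(c+\lambda)$ with $b\ne0$, $c>1$, and $|\Lambda|\ge3$, since three grid
values then determine the parameters smoothly. Some such convention is implicit
in any version of the theorems. For example, the family
$\T(F_\lambda)+\gamma^3+\gamma\prod_{\ell\in\Lambda}(\lambda-\ell)$ satisfies
\eqref{eq:form} but turns grid errors of order $n^{-1/2}$ into errors of order
$n^{-1/6}$. Without the term $\gamma^3$ it leaves the estimator undetermined.

\section{Coupled Simulation Extrapolation}

\subsection{Coupling Construction}

Let $Q$ and $\widehat Q$ be the quantile functions of $F_U$ and
$\widehat F_U$, so that for $0<s<1$,
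\begin{equation}\label{eq:quantile}
  Q(s)\le x\iff s\le F_U(x),\qquad
  \widehat Q(s)\le x\iff s\le\widehat F_U(x).
\end{equation}
Sampling from $\U$ with replacement amounts to setting
$U^*_{bij}=\widehat Q(\xi_{bij})$, where the $\xi_{bij}$ are i.i.d.\ uniform
on $(0,1)$ and independent of the data. They may be drawn afresh for each
$\lambda$ or reused across the grid. An analyst who knew $F_U$ would instead
compute
\[
  X^\circ_{bi}(\lambda)=X_i^*+\sum_{j=1}^{\lambda}Q(\xi_{bij}),
  \qquad i=1,\dots,n,
\]
which is an i.i.d.\ sample from $F_\lambda$. The key observation is that it
remains such a sample if the uniforms are rotated modulo one, \emph{even by an
amount that depends on the data}. Rotating by
$\pm\Vert\widehat F_U-F_U\Vert_\infty$ gives two i.i.d.\ samples which bracket
nearly all of the $\widetilde X_{bi}(\lambda)$.

\subsection{Illustration and Theoretical Justification}\label{sec:theory}

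The sample mean shows what to expect. Take external validation data,
$\lambda=1$, and errors of variance $\sigma_U^2$. The mean of the simulated
data is
\[
  \overline{X^*}+(\overline{U^*}-\overline V)+\overline V .
\]
These three terms are uncorrelated, so $n$ times the variance tends to
$\var(X)+3\sigma_U^2$. An i.i.d.\ sample from $F_1$ would give
$\var(X)+2\sigma_U^2$. The excess is the sampling noise of the pool. For a
general functional this noise enters through
\[
  \chi_\lambda(u)=\lambda\int\psi_\lambda(x+u)\,dF_{\lambda-1}(x),
  \qquad \chi_0=0 .
\]
By Fubini's theorem and Jensen's inequality, $\chi_\lambda$ has mean zero and
finite variance under $F_U$.

\begin{theorem}\label{thm:1}
Let the extrapolant have a known parametric form, in the sense of
\eqref{eq:form} and \textup{(E1)}. If $\T$ is continuous or bounded in
$\Vert\cdot\Vert_\infty$, then $\NP\to\theta$ in probability.
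\end{theorem}

\begin{theorem}\label{thm:2}
Let the extrapolant have a known parametric form, in the sense of
\eqref{eq:form} and \textup{(E2)}. If $\T$ is Fr\'echet differentiable in
$\Vert\cdot\Vert_\infty$ at each $F_\lambda$, $\lambda\in\Lambda$, then
$\sqrt n(\NP-\theta)$ converges in distribution to
$\mathcal N(0,\var\phi_1)$. Here
\[
  \phi_i=\sum_{\lambda\in\Lambda}c_\lambda
  \Bigl\{\frac1B\sum_{b=1}^B\psi_\lambda\bigl(X^\circ_{bi}(\lambda)\bigr)
  +\chi_\lambda(V_i)\Bigr\},
  \qquad c=D(D^\top D)^{-1}\nabla_\gamma\G(-1;\gamma_0).
\]
\end{theorem}

These are Theorems 1 and 2 of \citet{SWY}, with the assumption of absolute
continuity removed and the variance identified. The proofs are in the
Appendix.

Lemma~4 of \citet{SWY} gives $\int\psi_\lambda^2\,dF_\lambda$ as the limiting
variance at a single grid point, which omits $\chi_\lambda$. The omission
matters for bounded influence functions too. Take $\T(H)=H(0)$ in the
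illustration, with $X$ and $U$ standard normal and $\Phi$ their distribution
function. Our Lemma~\ref{lem:2} gives the limiting variance
$1/4+\var\Phi(U/\sqrt2)$, which exceeds $1/4$. Their Theorem~2 names no
variance, and its conclusion stands.

\subsection{Extensions of the Core Argument}

For vector $\theta$, the proof expands each coordinate as an i.i.d.\ average,
which gives joint normality. For regression with an outcome $Y_i$ and
error-free covariates $Z_i$, both independent of $U_i$, replace $X_i^*$ by
$(X_i^*,Y_i,Z_i)$ and add the errors to the first coordinate. The $F_\lambda$
are then joint distribution functions. The proofs are unchanged, because
\eqref{eq:K} holds in every fixed dimension \citep{Kiefer61}.

\section{Discussion}

Once the resampled errors are written as quantiles of uniform variables, the
theory of the NP-SIMEX reduces to that of i.i.d.\ samples. Consistency needs
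only the sandwich in Lemma~\ref{lem:1}. Normality needs one more comparison,
and that comparison shows that a sandwich variance estimator should include
the terms $\chi_\lambda(V_i)$. They do not shrink as $B$ increases. As in the
original theorems, the extrapolant must be correctly specified.

\appendix
\section*{Proof of Theorems}

In the two lemmas $b$ and $\lambda$ are fixed, and we write $\xi_{ij}$,
$\widetilde X_i$, and $X_i^\circ$ without them. Put
$d=\Vert\widehat F_U-F_U\Vert_\infty$, which is $O_p(n^{-1/2})$ by
\eqref{eq:K}.

\begin{lemma}\label{lem:1}
$\Vert\widehat F_{b,\lambda}-F_\lambda\Vert_\infty=O_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $X_i^\pm=X_i^*+\sum_jQ\bigl((\xi_{ij}\pm d)\bmod 1\bigr)$. For either
sign, the rotated variables are i.i.d.\ uniform given the data, and hence
independent of the data. So $(X_i^+)$ and $(X_i^-)$ are each an i.i.d.\ sample
from $F_\lambda$. Call their empirical distribution functions $\widehat F^+$
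and $\widehat F^-$.

By \eqref{eq:quantile}, $Q(s-d)\le\widehat Q(s)\le Q(s+d)$ whenever $d<s<1-d$.
Thus $X_i^-\le\widetilde X_i\le X_i^+$, except for the $N$ individuals having
some $\xi_{ij}\notin(d,1-d)$. Therefore
\[
  \widehat F^+-N/n\;\le\;\widehat F_{b,\lambda}\;\le\;\widehat F^-+N/n .
\]
Now $E[N/n\mid\text{data}]\le2\lambda d$, so $N/n=O_p(n^{-1/2})$. Applying
\eqref{eq:K} to $\widehat F^\pm$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:2}
If $\psi_\lambda$ has mean zero and finite variance under $F_\lambda$, then
\[
  \frac1{\sqrt n}\sum_{i=1}^n\psi_\lambda(\widetilde X_i)
  =\frac1{\sqrt n}\sum_{i=1}^n
  \bigl\{\psi_\lambda(X_i^\circ)+\chi_\lambda(V_i)\bigr\}+o_p(1).
\]
\end{lemma}

\begin{proof}
Assume $\lambda\ge1$, as otherwise the two sums coincide. Define the rows
\[
  R_i^*=\bigl(X_i^*,\widehat Q(\xi_{i1}),\dots,\widehat Q(\xi_{i\lambda})\bigr),
  \qquad
  R_i=\bigl(X_i^*,Q(\xi_{i1}),\dots,Q(\xi_{i\lambda})\bigr).
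\]
The $R_i$ are i.i.d.\ with law $\mu=F_0\otimes F_U^{\otimes\lambda}$. For a
real Borel $f\in L^2(\mu)$ of mean zero, put
\[
  \bar f(u)=\sum_{j=1}^\lambda E[f(R_1)\mid Q(\xi_{1j})=u],\qquad
  \Delta_n(f)=\frac1{\sqrt n}\sum_{i=1}^n
  \bigl\{f(R_i^*)-f(R_i)-\bar f(V_i)\bigr\}.
\]
We show that $\Delta_n(f)=o_p(1)$. The lemma is the case
$f(x,u_1,\dots,u_\lambda)=\psi_\lambda(x+u_1+\dots+u_\lambda)$.

\medskip\noindent\emph{Step functions.}
Suppose $f$ is constant on the boxes formed by cutting each axis into
right-closed intervals at points $s_1,\dots,s_K$. By \eqref{eq:quantile},
$f(R_i^*)\ne f(R_i)$ only if some $\xi_{ij}$ lies between $F_U(s_k)$ and
$\widehat F_U(s_k)$ for some $k$. Given the data, this has probability at most
$\lambda Kd$, and the differences $f(R_i^*)-f(R_i)$ are independent. So
$n^{-1/2}\sum_i\{f(R_i^*)-f(R_i)\}$ has conditional variance at most
$4\Vert f\Vert_\infty^2\lambda Kd=o_p(1)$. It is therefore within $o_p(1)$ of
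its conditional mean,
\[
  \sqrt n\int f\,d\bigl\{\widehat F_0\otimes
  (\widehat F_U^{\otimes\lambda}-F_U^{\otimes\lambda})\bigr\}.
\]
Write each $\widehat F$ as $F+(\widehat F-F)$ and multiply out. The terms with
exactly one factor $\widehat F-F$ add up to
$\sqrt n\int\bar f\,d(\widehat F_U-F_U)=n^{-1/2}\sum_i\bar f(V_i)$. The others
have at least two such factors, and are $O_p(n^{-1/2})$ by \eqref{eq:K}
applied on each of the finitely many boxes. Hence $\Delta_n(f)=o_p(1)$.

\medskip\noindent\emph{General functions.}
Step functions are dense in $L^2(\mu)$. Given $\epsilon>0$, we can thus write
$f=h+g$, where $h$ is a step function, both have mean zero, and
$\Vert g\Vert_2\le\epsilon$. The i.i.d.\ part of $\Delta_n(g)$, namely
$n^{-1/2}\sum_i\{g(R_i)+\bar g(V_i)\}$, has $L^2$ norm at most
$(\lambda+1)\epsilon$.

For the other part, write $\widehat Q(\xi_{ij})=V_{J_{ij}}$, with labels
$J_{ij}$ that are i.i.d.\ uniform on $\{1,\dots,n\}$ and independent of the
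data. Row $i$ uses the individuals $i,J_{i1},\dots,J_{i\lambda}$. Call it
\emph{clean} if these are distinct. Given the labels, a clean row has law
$\mu$, and rows with no individual in common are independent. Two different
rows share an individual with probability at most $(\lambda^2+2\lambda)/n$. By
the Cauchy--Schwarz inequality,
\[
  E\Bigl[\Bigl(\frac1{\sqrt n}\sum_{i\text{ clean}}g(R_i^*)\Bigr)^2\Bigr]
  \le\frac{\epsilon^2}{n}\Bigl(n+n^2\,\frac{\lambda^2+2\lambda}{n}\Bigr)
  =(\lambda+1)^2\epsilon^2 .
\]
The expected number of remaining rows is at most $\binom{\lambda+1}{2}$. Given
the labels, each has one of finitely many laws, determined by its pattern of
ties and not by $n$. Their number, and by a union bound the largest
$|g(R_i^*)|$ among them, are therefore $O_p(1)$. So they contribute
$O_p(n^{-1/2})$ to $\Delta_n(g)$.

Altogether, $\Delta_n(f)=\Delta_n(h)+\Delta_n(g)$ is $o_p(1)$ plus a term of
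$L^2$ norm at most $2(\lambda+1)\epsilon$. Since $\epsilon$ is arbitrary,
$\Delta_n(f)=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:1} and \ref{thm:2}]
By \eqref{eq:form}, $t=\G_\Lambda(\gamma_0)$ has entries $\T(F_\lambda)$, and
$\theta=\G(-1;\gamma_0)$. Since $\widehat\gamma$ fits $\widehat t$ at least as
well as $\gamma_0$ does,
\begin{equation}\label{eq:ls}
  |\G_\Lambda(\widehat\gamma)-t|\le2\,|\widehat t-t| .
\end{equation}
If $\T$ is continuous, and in particular if it is bounded, Lemma~\ref{lem:1}
gives $\widehat t\to t$ in probability. Theorem~\ref{thm:1} follows from
\eqref{eq:ls} and (E1).

If $\T$ is Fr\'echet differentiable, Lemma~\ref{lem:1} makes the remainder in
\eqref{eq:frechet} $o_p(n^{-1/2})$ at $H=\widehat F_{b,\lambda}$.
Lemma~\ref{lem:2} then gives
\begin{equation}\label{eq:linear}
  \sqrt n(\widehat t_\lambda-t_\lambda)=\frac1{\sqrt n}\sum_{i=1}^n
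  \Bigl\{\frac1B\sum_{b=1}^B\psi_\lambda\bigl(X^\circ_{bi}(\lambda)\bigr)
  +\chi_\lambda(V_i)\Bigr\}+o_p(1).
\end{equation}
Thus $\widehat t-t=O_p(n^{-1/2})$, and $\widehat\gamma\to\gamma_0$ in
probability by \eqref{eq:ls} and (E2). With probability tending to one the
normal equations hold at $\widehat\gamma$, and they read
\[
  \{D+o_p(1)\}^\top
  \bigl[\widehat t-t-\{D+o_p(1)\}(\widehat\gamma-\gamma_0)\bigr]=0 .
\]
Solving for $\widehat\gamma-\gamma_0$, expanding $\G(-1;\cdot)$, and using
\eqref{eq:linear},
\[
  \sqrt n(\NP-\theta)=\sqrt n\,c^\top(\widehat t-t)+o_p(1)
  =\frac1{\sqrt n}\sum_{i=1}^n\phi_i+o_p(1).
\]
Each $\phi_i$ is the same function of $(X_i^*,V_i)$ and the uniforms of
individual $i$. The $\phi_i$ are therefore i.i.d., with mean zero and finite
variance, and the central limit theorem gives Theorem~\ref{thm:2}.
\end{proof}

\end{document}
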